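\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\sq}{{\scriptscriptstyle\square}}
\newcommand{\di}{{\diamond}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\p}[1]{\mathsf{#1}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\MU}{\mathrm{MSO}{+}\forall^{*}}
\newcommand{\ME}{\mathrm{MSO}{+}\exists^{*}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Interval-based Synthesis and the Classical Decision Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study Church's synthesis problem when the players choose relations between time points, such as labelings of intervals. The game is a synchronous version of the one introduced by Montanari and Sala: at each instant, first the environment and then the system fix all their atoms that end at that instant. We extend the B\"uchi--Landweber theorem to this game. Synthesis is decidable for positive Boolean combinations of monadic second-order properties of points and universal first-order sentences over arbitrary relations, and finite controllers suffice for these specifications. Decidability also holds with existential sentences in place of universal ones. We then classify all quantifier prefixes of relational first-order logic with the time order. Over the natural numbers, synthesis is decidable if and only if the prefix is alternation-free or has length two. Over finite linear orders, the only further decidable prefixes are those in $\exists\forall^*$. The undecidability results need only unary and binary relations. They include the prefixes $\forall\exists\exists$ and $\exists\forall\forall$ over the natural numbers, for which satisfiability and validity are both decidable.
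\end{abstract}

\section{Introduction}

Church's problem \cite{Church} asks whether a system can meet a logical specification by reacting, step by step, to every behavior of its environment. B\"uchi and Landweber \cite{BL} solved it for monadic second-order logic (MSO) over $(\N,<)$. In their theorem, inputs and outputs are unary predicates on time points.

Montanari and Sala \cite{MS14,MS22} replaced these predicates by labelings of intervals, that is, by binary relations. They took specifications from Halpern and Shoham's interval logic \cite{HS} with an equivalence relation ($HS{\sim}$). They proved that synthesis over finite linear orders is decidable, but not primitive recursive, for the fragment $\p{AB\bar B}{\sim}$, and that synthesis over $\N$ is undecidable already for $\p{AB\bar B}$, whose satisfiability problem is decidable. They contrasted this with Rabinovich's theorem \cite{Rab}, by which synthesis for MSO with a fixed unary parameter is decidable exactly when the underlying theory is.

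This leaves a basic question: how much of the B\"uchi--Landweber theorem survives when the players choose relations? For satisfiability, the corresponding question is the classical decision problem, which was settled by classifying quantifier prefixes \cite{BGG}. Here we give the classification by prefixes for synthesis, and we extend the B\"uchi--Landweber theorem itself.

We use the synchronous form of the game. In each round, a player fixes at once all of his or her atoms that end at the current instant, and the specification is evaluated on the resulting structure. In \cite{MS14}, the intervals ending at an instant are labeled one at a time, in an order chosen by the environment, and the players also announce the truth values of temporal subformulas. Our results concern the synchronous game, which on unary predicates is exactly Church's.

Our first result (Theorem~\ref{thm:bl}) is that MSO properties of points can be combined, by conjunctions and disjunctions, with universal first-order sentences over arbitrary relations without losing decidability. This contains both the B\"uchi--Landweber theorem and Ramsey's decision procedure for the existence of infinite models of universal sentences \cite{Ramsey}. It yields a decidable synthesis problem over $\N$ for the box formulas of $HS{\sim}$, with all of Allen's relations and with $\sim$ controlled by the system.

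Our second result (Theorem~\ref{thm:class}) determines all decidable prefixes, over $\N$ and over finite linear orders. The most interesting undecidable cases are $\forall\exists\exists$ and $\exists\forall\forall$, which lie in the Ackermann and Bernays--Sch\"onfinkel classes. Over $\N$, their games are decidable when either player controls all relations. Yet the $\forall\exists\exists$ game is undecidable when the system controls one bit per round.

First-order synthesis has also been studied over data words \cite{BBLS,GL}, whose positions are related by order and by equality of data, and in first-order safety games \cite{SMF}, where the players repeatedly update relations on a fixed universe. Our use of structural Ramsey theory follows the method of canonical functions with constants of Bodirsky, Pinsker, and Tsankov \cite{BPT}. That method essentially suffices for universal sentences alone. In the presence of an MSO property, the environment cannot repeat its moves at will. The main work is then to show that a winning strategy needs to treat only boundedly many time points as constants.

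Section~\ref{sec:logic} presents the logics and Section~\ref{sec:game} the game. Section~\ref{sec:undec} states the results and gives the undecidability proofs. Sections~\ref{sec:bl} and~\ref{sec:two} deal with the decidable cases.

\section{First-order logic over time and its fragments}\label{sec:logic}

A \emph{vocabulary} $\Sigma$ is a finite set of relation symbols of positive arity. Every structure carries a linear order $<$, which does not belong to $\Sigma$, and formulas may use $<$ and $=$. We write $P\subseteq P'$ if $P$ is an induced substructure of $P'$. The extra points of $P'$ may lie anywhere in the order. When all arities are at most two, structures are the interval structures of \cite{MS14}: the atoms over $x$ and $y$, for $x\le y$, are the proposition letters of $[x,y]$.

The \emph{letter} of a point $x$ is the isomorphism type of the substructure on $\{x\}$. A \emph{point property} is an MSO sentence in which symbols of $\Sigma$ occur only in atoms $R(x,\dots,x)$. Over $\N$, point properties define exactly the $\omega$-regular sets of sequences of letters, and they can be translated into deterministic parity automata.

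For a nonempty word $w\in\{\forall,\exists\}^*$, a \emph{$w$-sentence} is a prenex first-order sentence with quantifier prefix $w$. It is \emph{universal} if $w\in\forall^*$ and \emph{existential} if $w\in\exists^*$. We denote by $\MU$ the closure of point properties and universal sentences under $\wedge$ and $\vee$. The class $\ME$ is defined in the same way from existential sentences.

A \emph{box formula} of $HS{\sim}$ is built from proposition letters and their negations by $\wedge$, $\vee$, and the modalities $[\p X]$, where $\p X$ is any of Allen's relations. It is evaluated at $[0,0]$.

\section{The synthesis problem for relations over time}\label{sec:game}

Let $\Sigma=\Sigma_\sq\uplus\Sigma_\di$. As in \cite{MS14}, the environment is called \emph{Spoiler} (he) and owns $\Sigma_\sq$, while the system is called \emph{Duplicator} (she) and owns $\Sigma_\di$.

\begin{definition}
Let $P$ be a finite structure and let $y$ be a new point, later than all points of $P$. A \emph{$\square$-row over $P$} assigns a truth value to each $\Sigma_\sq$-atom over $P\cup\{y\}$ that mentions $y$. A \emph{$\diamond$-row} does the same for $\Sigma_\di$. We write $P+(\rho,\eta)$ for the extension of $P$ by $y$ with $\square$-row $\rho$ and $\diamond$-row $\eta$.
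\end{definition}

A row over $P$ restricts to a row over any substructure of $P$, and this does not change the letter of $y$. When we extend a row without saying how, the additional atoms are false.

\begin{definition}
A play starts from the empty structure. In round $y=0,1,\dots$, Spoiler chooses a $\square$-row over the current structure, Duplicator then chooses a $\diamond$-row, and the point $y$ is added. The \emph{$\N$-synthesis problem} asks, given $\Sigma_\sq$, $\Sigma_\di$, and a sentence $\varphi$, whether Duplicator has a strategy ensuring that the resulting structure on $\N$ satisfies $\varphi$. The \emph{finite synthesis problem} asks whether she can ensure that the structure on $\{0,\dots,n\}$ satisfies $\varphi$ for some $n$.
\end{definition}

We call this the \emph{standard} game. In the \emph{reversed} game, Duplicator moves first in every round. All our winning conditions are Borel, so both games are determined \cite{Martin}. Over $\N$, this gives a \emph{duality}: Duplicator wins the standard game for $\varphi$ if and only if she does not win the reversed game for $\neg\varphi$ with $\Sigma_\sq$ and $\Sigma_\di$ exchanged.

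We close the section with an example in $\MU$. Spoiler owns a unary symbol $\p{up}$ and a binary symbol $\p{link}$. Duplicator owns a unary symbol $\p{sync}$ and a binary symbol $\p{safe}$. A point property says that $\p{sync}$ holds only at $\p{up}$-points, and that it holds somewhere if $\p{up}$ holds infinitely often. It is conjoined with
\[
\forall c\,\forall x\,\forall y\,\bigl(\p{sync}(c)\wedge c<x<y\to(\p{safe}(x,y)\leftrightarrow \p{link}(c,x)\wedge\p{link}(c,y))\bigr).
\]
Duplicator loses if she synchronizes twice. She wins by synchronizing at the first $\p{up}$-point, storing that point, and computing $\p{safe}$ by a quantifier-free test that refers to it. We will see that every realizable specification in $\MU$ has a solution of this kind.

\section{The overall picture: undecidability reductions}\label{sec:undec}

Our two main theorems are summarized in Table~\ref{tab}.

\begin{table}[ht]
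\centering
\begin{tabular}{lcc}
Specifications & Finite synthesis & $\N$-synthesis\\ \hline\hline
$\forall^*$ and $\MU$ & decidable & decidable\\
$\exists^*$ and $\ME$ & decidable & decidable\\
$\forall\exists$ and $\exists\forall$ & decidable & decidable\\
$\exists\forall^k$ for $k\ge2$ & decidable & undecidable\\
every other prefix & undecidable & undecidable\\ \hline
\end{tabular}
\caption{Decidability of synthesis for relations over time.}\label{tab}
\end{table}

\begin{theorem}\label{thm:bl}
The $\N$-synthesis and finite synthesis problems are decidable for $\MU$ and for $\ME$. For every positive instance of $\N$-synthesis in $\MU$, one can compute a winning finite controller.
\end{theorem}

Finite controllers are defined in Section~\ref{sec:bl}. Such a controller labels each point with a state of a finite automaton and stores a bounded number of points. It computes each output atom by a quantifier-free test on the arguments of the atom and the stored points.

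\begin{theorem}\label{thm:class}
Let $w$ be a nonempty quantifier prefix.
\begin{enumerate}
\item $\N$-synthesis for $w$-sentences is decidable if and only if $w\in\forall^*\cup\exists^*\cup\{\forall\exists,\exists\forall\}$.
\item Finite synthesis for $w$-sentences is decidable if and only if $w\in\forall^*\cup\exists^*\cup\{\forall\exists\}\cup\exists\forall^*$.
\end{enumerate}
Decidability holds for symbols of arbitrary arity, and undecidability holds already for arity at most two.
\end{theorem}

\begin{corollary}
Both synthesis problems are decidable for positive Boolean combinations of point properties and box formulas of $HS{\sim}$, provided that Duplicator owns $\sim$.
\end{corollary}
\begin{proof}
Allen's relations are quantifier-free definable from $<$, so a box formula translates into a universal formula $\psi(x,y)$. Give Duplicator a new unary symbol $\p{first}$, and require by a point property that it holds exactly at $0$. Then use $\forall x\,(\p{first}(x)\to\psi(x,x))$. The axioms of an equivalence relation are universal too.
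\end{proof}

In the rest of this section, we prove the negative part of Theorem~\ref{thm:class}. A \emph{tiling system} consists of a finite set $T$ of tiles, relations $H,V\subseteq T^2$, and three distinct tiles $t_0,t_b,t_h$. A \emph{tiling} of $\{0,\dots,n\}$ or of $\N$ assigns a tile $t(i,j)$ to every interval $[i,j]$ in such a way that
\[
t(0,0)=t_0,\qquad t(j,j)=t_b\ \ (j>0),\qquad H(t(i,j),t(i+1,j)),\qquad V(t(i,j),t(i,j+1))
\]
whenever the intervals involved exist. A tiling of $\{0,\dots,n\}$ is \emph{halting} if $t(0,n)=t_h$. It is undecidable whether a tiling of $\N$ exists, and also whether a halting tiling exists. This follows from the usual encoding of a Turing machine by an origin-constrained tiling \cite{BGG}, in which the intervals ending at $j$ describe its $j$-th step. By K\"onig's lemma, if $\N$ has no tiling, then $\{0,\dots,n\}$ has none for large $n$.

In formulas, $t(u,v)$ is coded by binary symbols in such a way that every valuation denotes a tile. We start with the four prefixes for which one player suffices.

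\begin{proposition}\label{prop:one}
Both synthesis problems are undecidable for $\forall\exists\forall$, $\forall\forall\exists$, $\exists\forall\exists$, and $\exists\exists\forall$.
\end{proposition}
\begin{proof}
Let $\theta_1$ be $\forall x\exists y\forall z$ followed by the disjunction of $y=x\wedge x\le z\wedge t(x,x)=t_0$ and
\[
y<x\wedge\neg(y<z<x)\wedge t(x,x)=t_b\wedge\bigl(z\le y\to V(t(z,y),t(z,x))\bigr)\wedge\bigl(x\le z\to H(t(y,z),t(x,z))\bigr).
\]
On $\N$ and on its initial segments, $\theta_1$ says that $t$ is a tiling.

Let $\theta_2$ be $\forall x\forall y\exists z$ followed by the conjunction of
\begin{align*}
x=y&\to\bigl(S(x)\wedge t(x,x)=t_0\bigr)\vee\bigl(\neg S(x)\wedge t(x,x)=t_b\wedge z<x\wedge N(z,x)\wedge H(t(z,x),t_b)\bigr),\\
y<x&\to y\le z<x\wedge N(z,x)\wedge V(t(y,z),t(y,x)),\\
x<y&\to\neg S(y)\wedge\bigl(S(x)\vee(z<x\wedge N(z,x)\wedge\neg N(z,y)\wedge H(t(z,y),t(x,y)))\bigr).
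\end{align*}
In a model of $\theta_2$, the symbol $S$ holds exactly at $0$. By induction on $y$, if $z<y$ and $N(z,y)$, then $z=y-1$. Indeed, for $0<x<y$ the witness in the third line must be $x-1$, and so $\neg N(x-1,y)$. It follows that the witness is $x-1$ whenever $x>0$, and hence $t$ is a tiling. Conversely, a tiling satisfies $\theta_2$ if $S=\{0\}$ and $N$ is the successor relation.

If Duplicator owns all symbols, then $\theta_i$ is a positive instance of $\N$-synthesis exactly when $\N$ has a tiling. If Spoiler owns all symbols, then $\neg\theta_i$ is a positive instance of either problem exactly when $\N$ has none. Finally, finite synthesis with $\Sigma_\sq=\emptyset$ is finite satisfiability. This is undecidable, with unary and binary symbols and equality, for Kahr's class $\forall\exists\forall$ and Goldfarb's class $\forall\forall\exists$ \cite{BGG,Goldfarb}.
\end{proof}

In the next reduction, Spoiler must keep offering the next row of a tiling, and Duplicator only decides whether to take it.

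\begin{proposition}\label{prop:aee}
Both synthesis problems are undecidable for $\forall\exists\exists$, even if Duplicator owns just one unary symbol.
\end{proposition}
\begin{proof}
Spoiler owns $t$, a binary symbol $N$, and unary symbols $S$ and $\p{Fin}$. Duplicator owns a unary symbol $\p{Go}$. Write $K(x)$ for $S(x)\vee\p{Go}(x)$. Let $\psi(x,u,v)$ be the conjunction of
\begin{enumerate}
\item[(a)] $K(x)\wedge\bigl(S(x)\to x\le u\wedge t(x,x)=t_0\bigr)\wedge\bigl(\neg S(x)\to t(x,x)=t_b\bigr)$;
\item[(b)] $K(u)\wedge K(v)\wedge u<v\le x\wedge N(u,v)\to H(t(u,x),t(v,x))$;
\item[(c)] $\p{Fin}(x)\wedge S(u)\wedge u\le x\to t(u,x)=t_h$;
\item[(d)] $\neg\p{Fin}(x)\wedge x<v\to\neg\p{Go}(v)\wedge N(x,v)\wedge\bigl(K(u)\wedge u\le x\to V(t(u,x),t(u,v))\bigr)$.
\end{enumerate}
Call $x$ \emph{alive} if $\forall u\forall v\,\psi(x,u,v)$ holds in the current structure, and \emph{dead} otherwise. Dead points stay dead. The sentence $\varphi=\forall x\exists u\exists v\,\neg\psi$ says that all points are dead. We show that Duplicator wins over $\N$ if and only if there is no halting tiling.

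Suppose that $\tau$ is a halting tiling of $\{0,\dots,n\}$, so that $n>0$. Spoiler makes $S$ true only at $0$, and he sets $t(0,0)=t_0$ and $\neg\p{Fin}(0)$. Let $0=z_0<\dots<z_j$ be the $K$-points so far, with $j<n$. At the new point $v$ he plays
\[
t(z_i,v)=\tau(i,j+1)\ \ (i\le j),\qquad t(v,v)=t_b,\qquad N(u,v)\text{ iff }u=z_j,\qquad \p{Fin}(v)\text{ iff }j+1=n.
\]
The point $z_j$ stays alive until Duplicator plays $\p{Go}$ again, and at that moment the new point $z_{j+1}$ is alive. If $z_n$ is ever created, it stays alive forever, because (d) is void for it. Thus Spoiler wins.

Suppose now that there is no halting tiling. Duplicator plays $\p{Go}(v)$ exactly when some point earlier than $v$ would otherwise be alive at the end of round $v$. We claim the following.
\begin{quote}
$(*)$ If some point is alive after round $j$, then $j$ is the only one, $S(0)$ holds, all points satisfy $K$, $N(i,i+1)$ holds for $i<j$, and $t$ is a tiling of $\{0,\dots,j\}$.
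\end{quote}
For $j=0$ this follows from (a). Consider round $j+1$. If Duplicator does not play $\p{Go}$, then all earlier points are dead, and $j+1$ is dead by (a). If she does, then $(*)$ applies to round $j$, and (c) gives $\neg\p{Fin}(j)$, since no tiling is halting. As $j$ would have stayed alive, (d) gives $N(j,j+1)$ and the $V$-constraints between the intervals ending at $j$ and at $j+1$. Her move kills $j$. If $j+1$ is alive, then (a) and (b) give the remaining constraints of a tiling. This proves $(*)$. Every point is therefore dead one round after its creation, and Duplicator wins.

For finite synthesis, replace $\p{Fin}$ by false. If $\N$ has a tiling, Spoiler's strategy above, with $n=\infty$, keeps some point alive after every round. Otherwise, $(*)$ shows that after some round all points are dead.
\end{proof}

For $\exists\forall\forall$, the player who needs a surviving point moves second, and a different idea is needed. Spoiler again proposes rows of a tiling. Duplicator must either accept a proposal or give evidence of an error in it. Checking the evidence takes four variables. Spoiler can, however, force her to select two of the four points along the path of accepted points and to record their relations with all other points. Two variables then suffice.

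\begin{proposition}\label{prop:eaa}
$\N$-synthesis is undecidable for $\exists\forall\forall$.
\end{proposition}
\begin{proof}
We first describe a \emph{base vocabulary}. Spoiler owns $t$, a binary symbol $N$, and unary symbols $\p{Row}$ and $\p{Test}$. Duplicator owns unary symbols $S$ and $\p{Acc}$ (accepted), and binary symbols $D$ (disputed) and $E$ (no error so far). Put $\tau(u,v)=t(u,v)$ for $u\ne v$. Let $\tau(u,u)$ be $t_0$ if $S(u)$ holds and $t_b$ otherwise. Define
\begin{align*}
\p{edge}(a,b)&:=\p{Acc}(a)\wedge\p{Acc}(b)\wedge a<b\wedge N(a,b),\\
\p{ok}(a,x,y)&:=V(\tau(a,x),\tau(a,y))\wedge(N(a,y)\leftrightarrow a=x)\wedge\bigl(a=x\to\p{Row}(y)\wedge H(\tau(a,y),t_b)\bigr).
\end{align*}
The formulas $\varepsilon_1(a,x,y)$, $\varepsilon_2(a,b,x,y)$, and $\varepsilon_3(x,y)$ state that $x<y\wedge D(x,y)$ implies, respectively,
\begin{enumerate}
\item $S(a)\wedge a\le x\wedge\p{ok}(a,x,y)\to E(a,y)$;
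\item $a<x\wedge b\le x\wedge E(a,y)\wedge H(\tau(a,y),\tau(b,y))\wedge\p{ok}(b,x,y)\to E(b,y)$;
\item $\neg E(x,y)$.
\end{enumerate}
Let $\p{tp}(u,v)$ be the atomic type of the pair $(u,v)$ over the base vocabulary, $<$, and $=$. No atom of $\varepsilon_2$ mentions both $a$ and $b$. Hence the three formulas depend on $a$ only through $\p{tp}(a,x)$ and $\p{tp}(a,y)$, and on $b$ only through $\p{tp}(b,x)$ and $\p{tp}(b,y)$.

Spoiler also owns a binary symbol $\p{Mark}$. Duplicator owns further binary symbols, which code on each interval $[u,w]$ a number $\p{pos}_w(u)\in\{0,1,2,3\}$ and two \emph{records} $\p{rec}^1_w(u)$ and $\p{rec}^2_w(u)$. A record is either the type of a pair or $\bot$. The formula $\p{test}(w,u,v)$ says that, if $u,v<w$, then:
\begin{enumerate}
\item[(T1)] $S(u)$ implies $\p{pos}_w(u)\le1$;
\item[(T2)] $\p{pos}_w(u)=0$ implies $\neg\p{Mark}(u,w)$, and $\p{pos}_w(u)=1$ implies $\p{Mark}(u,w)$;
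\item[(T3)] if $\p{edge}(u,v)$, then $\p{pos}_w(u)=0$ implies $\p{pos}_w(v)\le1$, and $\p{pos}_w(u)=1$ implies $\p{pos}_w(v)=2$;
\item[(T4)] for $i=1,2$, $\p{pos}_w(u)=i$ implies $\p{rec}^i_w(v)=\p{tp}(u,v)$;
\item[(T5)] $\varepsilon_1$, $\varepsilon_2$, and $\varepsilon_3$ hold for $(x,y)=(u,v)$ when the atoms involving $a$ are read, in a fixed way, from $\p{rec}^1_w(u),\p{rec}^1_w(v)$, and those involving $b$ from $\p{rec}^2_w(u),\p{rec}^2_w(v)$. A formula is waived if one of the records it needs is $\bot$.
\end{enumerate}
This formula is quantifier-free. Finally, let
\begin{align*}
\p{lead}(x,u)&:=\p{Acc}(x)\wedge(S(x)\vee\p{Row}(x))\wedge(S(x)\to x\le u)\wedge\neg\p{Test}(u)\wedge(x<u\to D(x,u)),\\
\varphi&:=\exists x\forall u\forall v\,\bigl((\p{Test}(x)\to\p{test}(x,u,v))\wedge(\neg\p{Test}(x)\to\p{lead}(x,u))\bigr).
\end{align*}
We show that Duplicator wins if and only if $\N$ has no tiling.

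Suppose that there is no tiling of $\N$. Until the first $\p{Test}$-point, Duplicator plays as follows. She makes $S$ true only at $0$, and she accepts $0$. Let $z_0<\dots<z_j=x$ be the accepted points and let $y$ be the new point. She sets $E(z_i,y)$ exactly when $\p{ok}(z_l,x,y)$ holds for all $l\le i$ and $H(\tau(z_{l-1},y),\tau(z_l,y))$ holds for all $0<l\le i$. If this makes $E(x,y)$ true, she accepts $y$. Otherwise, she sets $D(x,y)$. All her other atoms are false.

Under this strategy, $\tau$ is a tiling of the accepted points, and $\p{edge}$ is the successor relation on them. Moreover, $\varepsilon_1$ and $\varepsilon_3$ hold everywhere, and $\varepsilon_2$ holds whenever $\p{edge}(a,b)$. If Spoiler never plays $\p{Test}$, only finitely many points are accepted, and the last one is a witness for $\varphi$.

Otherwise, let $w$ be the first $\p{Test}$-point. Let $a$ be the first accepted point with $\p{Mark}(a,w)$ and let $b$ be the next accepted point, if these exist. Duplicator gives position $0$ to the accepted points before $a$, or to all accepted points if $a$ does not exist. She gives position $1$ to $a$, position $2$ to $b$, and position $3$ to all other points. She sets $\p{rec}^1_w(v)=\p{tp}(a,v)$ and $\p{rec}^2_w(v)=\p{tp}(b,v)$, using $\bot$ when $a$ or $b$, respectively, does not exist. Then (T1)--(T5) hold. Since they do not mention points after $w$, the point $w$ is a witness.

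Suppose now that $\N$ has a tiling. We say that Spoiler \emph{idles} when he makes all his atoms false. A point $y>0$ at which he idles is not a witness. He idles in round $0$, and in round $j>0$ he plays $\p{Row}(j)$, $\neg\p{Test}(j)$, the tiles of his tiling, and $N(i,j)$ exactly for $i=j-1$. He continues as long as Duplicator's reply at each point $j$ satisfies
\[
\p{Acc}(j),\qquad S(j)\leftrightarrow j=0,\qquad \neg D(j-1,j)\ \text{ if }j>0 .
\]
The third condition prevents $j-1$ from being a witness, so he wins if this goes on forever. If the third condition holds at $j$ but one of the first two fails, then no point up to $j$ is a witness, and he wins by idling forever.

In the remaining case, Duplicator sets $D(x,y)$ for some $y=x+1$. Here $\p{ok}(i,x,y)$ holds for all $i\le x$, and $H(\tau(i,y),\tau(i+1,y))$ holds for all $i<x$. Hence $\varepsilon_3(x,y)$ fails, or $\varepsilon_1(0,x,y)$ fails, or $\varepsilon_2(a,a+1,x,y)$ fails for some $a<x$. In the first two cases, let $a=0$. Spoiler plays $\p{Test}$ at $w=y+1$, with $\p{Mark}(u,w)$ only for $u=a$, and then idles forever. Only $w$ can now be a witness. Conditions (T1)--(T3) force $\p{pos}_w(a)=1$ and, if $a<x$, also $\p{pos}_w(a+1)=2$. By (T4), the relevant records at $x$ and $y$ are the true types. Thus (T5) fails, and Spoiler wins.
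\end{proof}

By adding dummy quantifiers, undecidability passes from a prefix to every prefix that contains it as a subsequence. A prefix of length at least three in which both quantifiers occur contains one of the six prefixes treated above. If it is not in $\exists\forall^*$, then it contains one of the five other than $\exists\forall\forall$. This proves the negative part of Theorem~\ref{thm:class}.

Over $\N$, Propositions~\ref{prop:aee} and~\ref{prop:eaa} depend on the interaction between the players.

\begin{proposition}
Satisfiability and validity over $(\N,<)$ are decidable for $\exists\forall^*$ and for $\forall\exists^*$.
\end{proposition}
\begin{proof}
The two classes are dual, so it suffices to treat satisfiability. For $\exists\forall^*$, mark the witness with a unary symbol and apply Theorem~\ref{thm:bl} with $\Sigma_\sq=\emptyset$.

We claim that $\forall x\exists y_1\dots\exists y_k\,\psi$ has a model if and only if there are distinct letters $c_1,\dots,c_m$, with $m\ge1$, and structures $B_1,\dots,B_m$ as follows. Each $B_i$ has at most $k+1$ points, uses only these letters, and contains a point $b_i$ with letter $c_i$ that satisfies $\exists\bar y\,\psi$. Moreover, the part $B_i^-$ of $B_i$ before $b_i$ uses only $c_1,\dots,c_{i-1}$. Given a model, list its letters in order of first occurrence and let $b_i$ be the first occurrence of $c_i$.

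Conversely, we build a model in which every point with letter $c_i$ is, on creation, attached to a copy of $B_i^-$ in the role of $b_i$. For $i=1,\dots,m$ in turn, create $k+1$ fresh disjoint copies of $B_i^-$, attaching their points to copies made for smaller indices. Then process all points in order. For each, append the points needed to complete its copy of $B_i$. A new point has prescribed atoms with at most $k$ earlier points, so it can be attached to a copy that avoids them. Whenever no point is left to process, append one with letter $c_1$.
\end{proof}

\section{Decidability of $\MU$ and $\ME$}\label{sec:bl}

We now prove Theorem~\ref{thm:bl}. We first reduce the game to a safety game. We then show that finite controllers suffice in the standard game, and finally we reduce the reversed game to the standard one. Until the last paragraph of the proof, all games are played over $\N$.

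A \emph{safety automaton} $\cA=(Q,q_0,\delta)$ is a deterministic finite automaton on letters with a partial transition function. It accepts the infinite words on which it never blocks. In the \emph{safety game} $(\cA,\beta)$, where $\beta$ is a universal sentence, Duplicator must ensure that $\cA$ never blocks and that $\beta$ holds.

We use the existence of progress measures \cite{EJ,KK}. Suppose that the edges of a graph carry priorities from a finite set, and that on every infinite path the largest priority seen infinitely often is even. Then each vertex $h$ can be given a tuple $\mu(h)$ of ordinals, indexed by the odd priorities in decreasing order, with the following property. Along an edge of priority $p$, the part of $\mu$ indexed by priorities $\ge p$ does not increase lexicographically, and it decreases if $p$ is odd. Reductions from parity to safety are well known on finite arenas \cite{BJW}. Our arena is infinite, but Duplicator can insert imaginary points into a play.

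\begin{lemma}\label{lem:safety}
From $\varphi\in\MU$ one can compute a safety game, with additional unary symbols for Duplicator, that has the same winner as the game for $\varphi$. This holds for both orders of play, and every play that she wins in the safety game satisfies $\varphi$.
\end{lemma}
\begin{proof}
Write $\varphi$ as $\bigvee_j(\alpha_j\wedge\forall\bar y\,\psi_j)$, where the $\alpha_j$ are point properties and the $\psi_j$ are quantifier-free. Give Duplicator new unary symbols $d_j$, and let
\[
\alpha=\bigvee\nolimits_j\bigl(\alpha_j\wedge\forall z\,\neg d_j(z)\bigr),\qquad
\beta=\bigwedge\nolimits_j\forall z\,\forall\bar y\,\bigl(\neg d_j(z)\wedge\max\bar y<z\to\psi_j\bigr).
\]
Then $\alpha\wedge\beta$ implies $\varphi$. Conversely, a strategy for $\varphi$ becomes one for $\alpha\wedge\beta$ if she sets $d_j(z)$ exactly when $\forall\bar y\,\psi_j$ fails on $\{0,\dots,z-1\}$.

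Take a deterministic parity automaton for $\alpha$, with priorities on transitions. A \emph{bad loop} is a segment of its run that begins and ends in the same state and whose largest priority is odd. A run without bad loops is accepting. The absence of bad loops is recognized by a safety automaton $\cA$. It remembers the current state and all pairs $(q,p)$ such that some segment ending now began in $q$ and has largest priority $p$. It remains to show that, if Duplicator wins for $\alpha\wedge\beta$, then she wins $(\cA,\beta)$.

Consider the tree of finite plays consistent with a winning strategy. Each node has a state of the parity automaton and each edge has a priority, so the tree has a progress measure $\mu$. Call a node $h$ \emph{tight} if no descendant of $h$ with the same state has a smaller measure. Among $h$ and its descendants with the same state, one of least measure is tight.

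Duplicator keeps a virtual play in this tree, which contains the real play as a substructure. Before each real round, she prolongs the virtual play to a tight node with the same state and no larger measure. She then plays one virtual round together with the real one, extending Spoiler's row and restricting her own. The virtual play satisfies $\beta$, and hence so does the real one. A bad loop in the real run would lead from a tight node to a descendant with the same state and a smaller measure, which is impossible.
\end{proof}

Fix a safety game $(\cA,\beta)$ and an order of play. For an arbitrary finite structure $P$, let $\Win(P)$ be the set of states $q\in Q$ such that Duplicator wins when the play starts from $P$ and $\cA$ starts from $q$. Here $\cA$ reads only the letters of new points, while $\beta$ must hold in the whole structure. By extending Spoiler's rows and restricting her own, she can use on $P$ a strategy for any $P'\supseteq P$. Thus
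\begin{equation}\label{eq:mono}
P\subseteq P'\ \Longrightarrow\ \Win(P')\subseteq\Win(P),\qquad\text{and}\qquad \Win(P)\ne\emptyset\ \Longrightarrow\ P\models\beta .
\end{equation}
So $\Win$ can shrink at most $|Q|-1$ times along a play without becoming empty. Our controllers will store one point each time it shrinks.

\subsection{Finite controllers}

In this subsection and the next, we consider the standard game.

A \emph{frame} is a finite $\Sigma_\sq$-structure in which every point is labeled with a state of $Q$ and is designated either as an \emph{anchor} or as \emph{plain}. We identify isomorphic frames. The \emph{sort} of a point $y$ is the triple $(A,q,\rho)$, where $A$ is the subframe formed by the anchors before $y$, $q$ is the label of $y$, and $\rho$ is the $\square$-row of $y$ over $A$. For a sort $s=(A,q,\rho)$, we write $A+s$ for the extension of $A$ by a last anchor of sort $s$.

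The \emph{view} of a tuple $\bar a$ is the isomorphism type of the subframe formed by $\bar a$ and the anchors up to $\max\bar a$, with $\bar a$ distinguished. A \emph{rule} for a sort $s$ gives the truth value of each atom $R(\bar a)$, where $R\in\Sigma_\di$ and $\max\bar a$ has sort $s$, as a function of $R$ and the view of $\bar a$. If a family $f$ contains a rule for every sort that occurs in a frame $F$, applying these rules gives a $\Sigma$-structure $F[f]$.

Let $A$ be a frame consisting of anchors, and let $M$ be a set of sorts. We denote by $\cF(A,M)$ the class of frames whose anchors form $A$ and whose plain points have sorts in $M$. Embeddings between such frames fix $A$, so they preserve sorts and views. Finitely many frames of $\cF(A,M)$ can be \emph{merged} into one that contains copies of them meeting pairwise exactly in $A$. To do this, identify their anchors, interleave the plain points in each gap between anchors, and make all mixed atoms false.

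\begin{definition}
A \emph{finite controller} consists of disjoint finite sets of sorts $M$ and $X$, and a family $f$ with a rule for each sort in $M\cup X$. In round $y$, it labels $y$ with the state reached by $\cA$ before $y$ and reads Spoiler's row. It makes $y$ plain if the sort of $y$ is in $M$, and an anchor if it is in $X$. It then answers according to $f$.
\end{definition}

The controller determines the letter $c$ of a point from its sort $s=(A,q,\rho)$. We put $\nxt(s)=\delta(q,c)$. A \emph{certificate} for the controller consists of a finite set $\cN$ of frames, all of whose points are anchors with sorts in $X$, and of sets $C_A\subseteq Q$ for $A\in\cN$, such that:
\begin{enumerate}
\item[(C1)] $\emptyset\in\cN$ and $q_0\in C_\emptyset$;
\item[(C2)] for every sort $s=(A,q,\rho)$ with $A\in\cN$ and $q\in C_A$, either $s\in M$ and $\nxt(s)\in C_A$, or $s\in X$, $A+s\in\cN$, and $\nxt(s)\in C_{A+s}$;
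\item[(C3)] $F[f]\models\beta$ for all $A\in\cN$ and all $F\in\cF(A,M)$.
\end{enumerate}
A controller with a certificate is winning. Indeed, after each round the play has the form $F[f]$ for some $A\in\cN$ and $F\in\cF(A,M)$, and the state of $\cA$ lies in $C_A$. Certificates can be checked effectively. If $\beta$ has $k$ variables in prenex form, it suffices to test (C3) on frames with at most $k$ plain points.

To construct certificates, we use the following theorem. Recall that all structures are ordered.

\begin{theorem}[Ne\v set\v ril and R\"odl \cite{NR}; Abramson and Harrington \cite{AH}]\label{thm:nr}
For all finite structures $B_0,B_1$ over a finite relational vocabulary and all $r$, there is a finite structure $B_2$ such that every $r$-coloring of the copies of $B_0$ in $B_2$ is constant on the copies of $B_0$ inside some copy of $B_1$.
\end{theorem}

\begin{lemma}\label{lem:ramsey}
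For every $F\in\cF(A,M)$ there is a frame $G\in\cF(A,M)$, called a \emph{Ramsey frame} for $F$, with the following property. For every interpretation of $\Sigma_\di$ on $G$, there is a copy of $F$ in $G$ on which the truth value of each atom $R(\bar a)$, with no anchor after $\max\bar a$, depends only on $R$ and the view of $\bar a$.
\end{lemma}
\begin{proof}
Code $F$ by a structure $F^\circ$ on its plain points. Its vocabulary has unary symbols for the states and for the $|A|+1$ gaps determined by the anchors. It also has a symbol for each way of filling a proper, possibly empty, subset of the places of a symbol of $\Sigma_\sq$ with anchors. Let $m$ be the largest arity in $\Sigma$, and let $r$ be the number of $\Sigma_\di$-structures with at most $|A|+m$ points. Apply Theorem~\ref{thm:nr} once for each substructure of $F^\circ$. This gives $G^\circ$ such that, for every $r$-coloring of its subsets of size at most $m$, there is a copy of $F^\circ$ in which isomorphic subsets have the same color.

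Delete from $G^\circ$ the points whose one-point substructure does not occur in $F^\circ$. Sort the remaining points by gap, keeping the order within each gap. Neither operation affects a copy of $F^\circ$. Reinserting the anchors gives a frame $G\in\cF(A,M)$. Given an interpretation of $\Sigma_\di$, color a set $Y$ by the $\Sigma_\di$-structure on $Y\cup A$, or arbitrarily if $Y$ contains a deleted point. In the resulting copy of $F$, the value of $R(\bar a)$ depends only on the subframe on $\bar a$ and $A$, with $\bar a$ distinguished. If no anchor follows $\max\bar a$, this is the view of $\bar a$.
\end{proof}

\subsection{From strategies to controllers}

A \emph{stage} is a tuple $(A,M,f,C)$ with the following components: a frame $A$ consisting of anchors; a set $M$ of sorts whose first components are proper initial segments of $A$; a family $f$ of rules for $M$ and for the sorts of the points of $A$; and a nonempty set $C\subseteq Q$. We require that, for every $F\in\cF(A,M)$, there is a finite structure $P\supseteq F[f]$ with $\Win(P)=C$. Note that frames of $\cF(A,M)$ have no plain points after their last anchor. The next lemma is the core of the proof.

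\begin{lemma}\label{lem:key}
Let $(A,M,f,C)$ be a stage, and let $\Gamma$ be the set of all sorts $(A,q,\rho)$ with $q\in C$. There are a partition $\Gamma=M'\uplus X'$, into sorts of plain points and sorts of anchors, and an extension $f'$ of $f$ to $\Gamma$ such that:
\begin{enumerate}
\item[(a)] $\nxt(s)\in C$ for all $s\in M'$, and $F[f']\models\beta$ for all $F\in\cF(A,M\cup M')$;
\item[(b)] for every $s\in X'$ there is a set $C_s\subsetneq C$ containing $\nxt(s)$ such that $A+s$, $M\cup M'$, the relevant rules of $f'$, and $C_s$ form a stage.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a finite structure $P$ \emph{stable} if $\Win(P)=C$. Let $P$ be stable, let $q\in C$, and let $\rho$ be a $\square$-row over $P$. Duplicator has a \emph{winning reply} to $(q,\rho)$, that is, a row $\eta$ such that the new letter $c$ satisfies $\delta(q,c)\in\Win(P+(\rho,\eta))$. We say that $(q,\rho)$ is \emph{critical at $P$} if no winning reply makes $P+(\rho,\eta)$ stable.

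Criticality \emph{persists}: if $P\subseteq P'$ are both stable, $\rho'$ extends $\rho$ to $P'$, and $(q,\rho)$ is critical at $P$, then $(q,\rho')$ is critical at $P'$. To see this, suppose that a winning reply $\eta'$ makes $P'+(\rho',\eta')$ stable, and let $\eta$ be its restriction to $P$. Then $P\subseteq P+(\rho,\eta)\subseteq P'+(\rho',\eta')$, so $P+(\rho,\eta)$ is stable by \eqref{eq:mono}. The new letter is the same, so $\eta$ is a winning reply. This contradicts criticality at $P$.

Let $M'\subseteq\Gamma$, and let $g$ extend $f$ by rules for $M'$. A frame $F\in\cF(A,M\cup M')$ is \emph{good for $(M',g)$} if there is a stable $P\supseteq F[g]$ with the following property.
\begin{quote}
$(\dagger)$ For every $(A,q,\rho)\in\Gamma\setminus M'$, every $\square$-row over $F$ that extends $\rho$ can be extended to a row $\rho'$ over $P$ such that $(q,\rho')$ is critical at $P$.
\end{quote}
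A frame of the class that embeds in a good frame is itself good.

\medskip\noindent\emph{Step 1: there is a pair $(M',g)$ for which all frames of $\cF(A,M\cup M')$ are good and $\nxt(s)\in C$ for all $s\in M'$.}

For each $M'\subseteq\Gamma$ there are finitely many choices of $g$. By merging, choose $F_{M'}\in\cF(A,M\cup M')$ that contains a point of each sort in $M'$ and, for each $g$, a frame that is not good for $(M',g)$, if there is one. Then, if $F_{M'}$ is good for $(M',g)$, so are all frames of the class.

Let $G_{M'}$ be a Ramsey frame for $F_{M'}$. Its \emph{tail} consists of its points with sorts in $M'$, and its \emph{head} consists of the others. The head precedes the tail and belongs to $\cF(A,M)$. Merge the heads of all the frames $G_{M'}$ into a frame $K$, and take a stable $P\supseteq K[f]$.

We enlarge $P$, keeping it stable, in a sequence of attempts. The first attempt has $M'=\Gamma$. An attempt tries to append to $P$ the tail of $G_{M'}$, one point at a time. Let $s=(A,q,\rho)$ be the sort of the next point. The frame $G_{M'}$ prescribes its $\square$-row over the set $Y$ formed by the head of $G_{M'}$ and the points already appended in this attempt. There are two cases.
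\begin{itemize}
\item The prescribed row has an extension $\rho'$ to $P$ such that $(q,\rho')$ is not critical. We then append the point with row $\rho'$ and a winning reply that preserves stability.
\item Every extension is critical. We then record $Y_s=Y$ and the prescribed row $\rho_s$, remove $s$ from $M'$, and start a new attempt from the current $P$.
\end{itemize}
The set $M'$ decreases from one attempt to the next, and an attempt with $M'=\emptyset$ cannot fail. So some attempt succeeds. Let $M'$ and $P$ have their final values.

Now $P$ contains $G_{M'}$ as a $\Sigma_\sq$-structure and interprets $\Sigma_\di$ on it. Let $F$ be the copy of $F_{M'}$ given by Lemma~\ref{lem:ramsey}. Atoms of $F$ that lie within the head follow $f$, because $K[f]\subseteq P$. The other atoms depend only on views. They define an extension $g$ of $f$ to $M'$, with arbitrary values on views that do not occur, and $F[g]\subseteq P$. Each $s\in M'$ is the sort of a point of $F$, which was appended with a winning reply that preserved stability. Hence $\nxt(s)\in C$.

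It remains to check $(\dagger)$. A sort $s=(A,q,\rho)\in\Gamma\setminus M'$ was removed in an earlier attempt, which used a different head and appended different points. Therefore $Y_s\cap F=A$. A row over $F$ that extends $\rho$ agrees with $\rho_s$ over $A$, so the two rows have a common extension $\rho'$ to $P$. The restriction of $\rho'$ to the structure at the time of that failure extends $\rho_s$, so it was critical. By persistence, $(q,\rho')$ is critical at $P$. Thus $F_{M'}$ is good, which completes Step~1. Together with \eqref{eq:mono}, this gives (a).

\medskip\noindent\emph{Step 2: the new anchors.}

Let $X'=\Gamma\setminus M'$ and fix $s=(A,q,\rho)\in X'$. There are finitely many pairs $(g_s,C')$ in which $g_s$ extends $g$ by a rule for $s$ and $C'\subsetneq C$. A \emph{counterexample} to such a pair is a frame $F\in\cF(A+s,M\cup M')$ for which no finite $P'\supseteq F[g_s]$ has $\Win(P')=C'$. By merging, choose a frame $F$ of this class that contains a counterexample to every pair that has one. Let $G$ be a Ramsey frame for $F$.

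The last point of $G$ is the new anchor $z$, and $G-z\in\cF(A,M\cup M')$. By Step~1, there are a stable $P\supseteq(G-z)[g]$ and an extension $\rho'$ of the row of $z$ such that $(q,\rho')$ is critical at $P$. Take a winning reply $\eta$, and put $P'=P+(\rho',\eta)$ and $C_s=\Win(P')$. By criticality and \eqref{eq:mono}, we have $C_s\subsetneq C$.

The structure $P'$ contains $G$ as a $\Sigma_\sq$-structure. Lemma~\ref{lem:ramsey} gives a copy of $F$ and an extension $g_s$ of $g$ with $F[g_s]\subseteq P'$. By the choice of $F$, the pair $(g_s,C_s)$ has no counterexample. Since $\eta$ is a winning reply, $\nxt(s)\in C_s$. Taking for $f'$ the union of $g$ and all the $g_s$ gives (b).
\end{proof}

\begin{proposition}\label{prop:controller}
Duplicator wins the standard safety game $(\cA,\beta)$ if and only if some finite controller has a certificate, with all sorts and all frames of $\cN$ involving fewer than $|Q|$ anchors. Hence the winner is decidable, and a winning controller can be computed when she wins.
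\end{proposition}
\begin{proof}
If she wins, then $(\emptyset,\emptyset,\emptyset,\Win(\emptyset))$ is a stage and $q_0\in\Win(\emptyset)$. Apply Lemma~\ref{lem:key} to it, and recursively to all stages produced by (b). The sets $C$ are nonempty and strictly decrease, so we obtain a finite tree of depth less than $|Q|$. Different nodes have different frames $A$, and so they treat disjoint sets of sorts. The unions of all the sets $M'$, all the sets $X'$, and all the rules therefore form a controller. The frames $A$ of the nodes, with their sets $C$, form a certificate by (a) and (b).

The converse was observed above. There are finitely many controllers and certificates within the stated bound, and each can be checked.
\end{proof}

\begin{corollary}
If a universal sentence is a positive instance of $\N$-synthesis, then Duplicator can win by defining her relations through quantifier-free formulas over $\Sigma_\sq$ and $<$. For every fixed bound on the arity, $\N$-synthesis for universal sentences is \textsc{NExpTime}-complete.
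\end{corollary}
\begin{proof}
Take $\cA$ with one state, so that there are no anchors. For bounded arity, the rules have exponential size and (C3) can be checked in exponential time. For hardness, we reduce from tiling a $2^n\times2^n$ square. Spoiler gives each point a pair of coordinates by $2n$ unary symbols, and Duplicator gives it a tile. A $\forall\forall$-sentence imposes the initial condition, equal tiles on equal coordinates, and matching tiles on adjacent ones. Since Spoiler can list all coordinates, she wins exactly when the square can be tiled.
\end{proof}

\subsection{The reversed game}

One would like to simulate the reversed game by letting Duplicator announce her next row at the end of each round. However, a universal sentence cannot refer to the next point. We show that her announcements can be made to agree with each other, apart from a bounded number of changes. A universal sentence can then compare each row with all announcements made since the last change.

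Consider the reversed safety game $(\cA,\beta)$, with $\Win$ now referring to it. A \emph{plan} over a structure $Y$ is a family $(\eta_q)_{q\in Q}$ of $\diamond$-rows over $Y$.

\begin{lemma}\label{lem:plan}
If Duplicator wins the reversed safety game, then she has a winning strategy of the following form. She maintains a plan over the current structure and plays $\eta_q$ when $\cA$ is in state $q$. After each round, she extends every row of the plan to the enlarged structure, except in fewer than $|Q|$ rounds, after which she chooses a new plan.
\end{lemma}
\begin{proof}
A $\diamond$-row $\eta$ over $P$ is an \emph{opening for $(P,q)$} if, for every $\square$-row $\rho$, the new letter $c$ satisfies $\delta(q,c)\in\Win(P+(\rho,\eta))$. An opening exists whenever $q\in\Win(P)$. By \eqref{eq:mono}, openings restrict to openings on substructures.

Write $P\sqsubseteq P'$ if $P\subseteq P'$ and $\Win(P)=\Win(P')$. A row over $Y\subseteq P$ is \emph{robust for $(P,q)$} if it extends to an opening for $(P',q)$ whenever $P\sqsubseteq P'$. Robustness is preserved when $P$ increases in the order $\sqsubseteq$.

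Let $\eta$ be a row over $Y$ that is robust for $(P,q)$, and let $Y\subseteq Y'\subseteq P$. We claim that some extension of $\eta$ to $Y'$ is robust for $(P',q)$, for some $P'\sqsupseteq P$. Go through the finitely many extensions in turn. If the current one is not robust, increase $P$ in the order $\sqsubseteq$ so that it does not extend to an opening. This remains true in all larger structures. Not all extensions can be eliminated in this way, since $\eta$ is robust. The claim follows. The same argument, applied to all rows over $Y'$, gives a robust row for any $q\in\Win(P)$ when no $\eta$ is prescribed.

Duplicator keeps a finite structure $P$ that contains the real structure $Y$, such that the current state is in $\Win(P)$ and $\eta_q$ is robust for $(P,q)$ for all $q\in\Win(P)$. The other rows of the plan are identically false. She starts from $P=\emptyset$ and obtains her first plan from the last remark, applied to each state of $\Win(P)$ in turn.

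In state $q$, she plays $\eta_q$. She adds the new point to $P$ as well, using an opening that extends $\eta_q$ and an extension of Spoiler's row. The next state then lies in the new set $\Win(P)$. If this set is unchanged, she extends the plan by applying the claim to each of its states. Otherwise, she chooses a new plan, which happens fewer than $|Q|$ times. The automaton never blocks, and $\beta$ holds by \eqref{eq:mono}.
\end{proof}

\begin{proposition}\label{prop:rev}
The winner of the reversed safety game $(\cA,\beta)$ is decidable.
\end{proposition}
\begin{proof}
For each of the finitely many possible first rows $\eta^0$ of Duplicator, we define a standard game in which she owns additional symbols. In round $z$ she uses them to output a state $q(z)$, two numbers $e^-(z),e^+(z)\in\{1,\dots,|Q|\}$, and a plan over $\{0,\dots,z\}$.

The plan is coded by symbols $R_{q,J}$, where $R\in\Sigma_\di$, $q\in Q$, and $J$ is a nonempty set of places of $R$. For a possibly empty tuple $\bar a$ of points up to $z$, the atom $R_{q,J}(\bar a,z)$ gives the value that $\eta_q$ assigns to $R$ with the new point in the places of $J$ and $\bar a$ in the other places. The specification is the conjunction of $\beta$ and the following conditions:
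\begin{enumerate}
\item $\cA$ never blocks, $q(z)$ is its state before $z$, $e^-(z+1)=e^+(z)$ for all $z$, and the first $\Sigma_\di$-row is $\eta^0$;
\item if $z<y$ and $e^+(z)=e^-(y)$, then the $\Sigma_\di$-row of $y$, restricted to $\{0,\dots,z\}$, is the row for $q(y)$ in the plan output at $z$.
\end{enumerate}
The first condition is a point property and the second is universal. The winner of this game is therefore decidable by Lemma~\ref{lem:safety} and Proposition~\ref{prop:controller}.

If Duplicator wins the reversed game, then she wins one of these standard games. She follows the strategy of Lemma~\ref{lem:plan} and outputs its plans. She lets $e^-(z)$ and $e^+(z)$ count the plans chosen afresh before and after round $z$, respectively. Conversely, suppose that she wins one of the standard games. By the second condition with $z=y-1$, her $\Sigma_\di$-row in round $y>0$ is determined before that round begins. So she can play it first, and she wins the reversed game.
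\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bl}]
For $\N$-synthesis, the claims on $\MU$ follow from Lemma~\ref{lem:safety} and Proposition~\ref{prop:controller}. The negation of a sentence of $\ME$ is equivalent to one of $\MU$. So the claim on $\ME$ follows from duality, Lemma~\ref{lem:safety}, and Proposition~\ref{prop:rev}.

Finite synthesis reduces to $\N$-synthesis within each class. Give Duplicator a unary symbol $\p{end}$, require that it holds at exactly one point, and relativize all point properties to the points up to that one. Replace $\forall\bar y\,\psi$ by $\forall z\forall\bar y\,(\p{end}(z)\wedge\max\bar y\le z\to\psi)$, and $\exists\bar y\,\psi$ by $\exists z\exists\bar y\,(\p{end}(z)\wedge\max\bar y\le z\wedge\psi)$. Since she moves second, she can play $\p{end}$ in the first round after which the original sentence holds.
\end{proof}

\section{Decidability of the remaining prefixes}\label{sec:two}

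For a sentence with two quantifiers, atoms on three or more distinct points are irrelevant. A row thus consists of a label for the new point $y$ and a label for each pair $\{u,y\}$ with $u<y$. Let $L$ bound the number of pair labels available to either player.

\begin{proposition}\label{prop:twoN}
$\N$-synthesis is decidable for $\exists\forall$ and for $\forall\exists$.
\end{proposition}
\begin{proof}
By duality, it suffices to solve the game for $\exists x\forall u\,\psi(x,u)$ in both orders of play. Say that $u$ \emph{refutes} $x$ if $\psi(x,u)$ fails. In the \emph{token game}, Duplicator also holds a token, which starts on $0$. After each later round, she may move it to the new point. She wins if the token eventually rests on a point that is never refuted.

The token game can be played on a finite graph. Summarize a position by the letter of the point with the token, whether that point is refuted, and, for each letter, the number of other points with that letter, truncated at $L$. The pairs between the new point $y$ and these other points affect the next summary only through whether one of these points refutes $y$. Fix the remaining labels of the round. Whether the second mover can bring about such a refutation, and whether he or she can avoid one, depend only on which combinations of a letter of $u$ and a first mover's label on $\{u,y\}$ occur. The sets of combinations available to the first mover depend only on the truncated numbers. We thus obtain a co-B\"uchi game on summaries, which is determined and decidable.

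If Duplicator wins the token game, then she wins the original game. Suppose that Spoiler wins the token game. In the original game, he maintains a \emph{thread} for each point $x$. This is a finite play of the token game, consistent with his strategy, whose structure is a substructure of the real one and whose token is on $x$. Round $0$ creates the thread of $0$.

In each later round he selects an existing point $x$, in such a way that every point is selected infinitely often. He plays one round of the thread of $x$, extending his row and restricting hers. The new point $y$ joins this thread, with the token left on $x$. The thread of $y$ is the same play with the token moved to $y$. Every thread grows into an infinite play in which the token eventually rests on its own point. Spoiler wins all these plays, so every point is refuted.
\end{proof}

For finite synthesis we use a well-quasi-order, as Montanari and Sala \cite{MS14} do for $\p{AB\bar B}{\sim}$.

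\begin{proposition}\label{prop:twofin}
Finite synthesis is decidable for $\exists\forall^*$ and for $\forall\exists$.
\end{proposition}
\begin{proof}
For $\exists x\forall\bar y\,\psi$, Duplicator wins if and only if she can win in round $0$. If she cannot, then Spoiler has a label for a point $x$ that falsifies $\psi(x,x,\dots,x)$ against every reply, and he repeats it forever.

Consider $\forall x\exists u\,\psi(x,u)$, and say that $u$ \emph{serves} $x$ if $\psi(x,u)$ holds. In round $y$, allow Duplicator to \emph{tick} any points served by $y$, and to tick $y$ if some point serves it. Her goal becomes to end a round with all points ticked. For a nonempty position and a letter $c$, let $n_c$ be the number of unticked points with letter $c$. Let $d_c$ be $1$ if some ticked point has letter $c$, and $0$ otherwise. Write $P\preceq P'$ if, for all $c$,
\[
d_c=d'_c,\qquad n_c\le n'_c,\qquad\text{and}\qquad d_c=0\ \Longrightarrow\ \min(n_c,L+1)=\min(n'_c,L+1).
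\]
By Dickson's lemma, $\preceq$ is a well-quasi-order.

Let $P\preceq P'$, and let Spoiler move from $P$. Identify the unticked points of $P$ with distinct unticked points of $P'$ with the same letters, and call the other points of $P'$ \emph{extra}. We copy his move to $P'$, labeling the pairs between $y$ and the extra points with letter $c$, if there are any, as follows. If $d_c=1$, we use his label for a ticked point $u_c$ of $P$ with letter $c$. If $d_c=0$, then $n_c>L$. So two points $u_c,u'_c$ of $P$ with letter $c$ received the same label, and we use that one.

Take any reply in $P'$, including its ticks. For each letter $c$ of the second kind, we may permute the answers and ticks among $u_c$, $u'_c$, and the extra points with letter $c$, without changing the resulting values of $n$ and $d$. We can thus assume that, if one of these points serves $y$, then $u_c$ or $u'_c$ does, and that, if one of them is ticked, then $u_c$ or $u'_c$ is.

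Now copy the reply to $P$ on $y$ and on the identified points. For each letter $c$ of the first kind, give $u_c$ the answer of an extra point with letter $c$ that serves $y$, if there is one. The same ticks on $y$ and on the identified points are then allowed, and the resulting positions are again related by $\preceq$. Consequently, if Duplicator can win from $P'$ within $m$ rounds, then she can do so from $P$.

By K\"onig's lemma, she wins from any winning position within a bounded number of rounds. If she always decreases the least such bound, then no play visits a position $P$ and later a position $P'\succeq P$. It therefore suffices to search the game tree in which a branch is cut, and counted as lost, at the first such pair. This tree is finite, because it is finitely branching and $\preceq$ is a well-quasi-order.
\end{proof}

Theorem~\ref{thm:bl} and Propositions~\ref{prop:twoN} and~\ref{prop:twofin} give the positive part of Theorem~\ref{thm:class}, whose proof is now complete.

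\section{Conclusion}

We have determined which quantifier prefixes admit synthesis when two players synchronously build relations over time. On the negative side, one alternation among three quantifiers makes the problem undecidable over $\N$, even where satisfiability and validity are decidable. On the positive side, universal constraints on arbitrary relations can be added to the specifications of B\"uchi and Landweber, and their finite automata then need only a bounded number of stored time points and quantifier-free output rules. We leave open whether Theorem~\ref{thm:bl} also holds when Spoiler presents the intervals of a round one at a time, as in \cite{MS14}, or when he owns a relation that is constrained to be an equivalence.

\begin{thebibliography}{99}\small
\bibitem{AH} F.~G. Abramson and L.~A. Harrington. Models without indiscernibles. \emph{J. Symbolic Logic} 43, 1978.
\bibitem{BBLS} B.~B\'erard, B.~Bollig, M.~Lehaut, and N.~Sznajder. Parameterized synthesis for fragments of first-order logic over data words. \emph{FoSSaCS}, 2020.
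\bibitem{BJW} J.~Bernet, D.~Janin, and I.~Walukiewicz. Permissive strategies: from parity games to safety games. \emph{RAIRO Theor. Inform. Appl.} 36, 2002.
\bibitem{BPT} M.~Bodirsky, M.~Pinsker, and T.~Tsankov. Decidability of definability. \emph{J. Symbolic Logic} 78, 2013.
\bibitem{BGG} E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.
\bibitem{BL} J.~R. B\"uchi and L.~H. Landweber. Solving sequential conditions by finite-state strategies. \emph{Trans. Amer. Math. Soc.} 138, 1969.
\bibitem{Church} A.~Church. Applications of recursive arithmetic to the problem of circuit synthesis. \emph{Summaries of the Summer Institute of Symbolic Logic}, Cornell University, 1957.
\bibitem{EJ} E.~A. Emerson and C.~S. Jutla. Tree automata, mu-calculus and determinacy. \emph{FOCS}, 1991.
\bibitem{Goldfarb} W.~D. Goldfarb. The unsolvability of the G\"odel class with identity. \emph{J. Symbolic Logic} 49, 1984.
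\bibitem{GL} J.~Grange and M.~Lehaut. Synthesis for prefix first-order logic on data words. arXiv:2404.14517, 2024.
\bibitem{HS} J.~Y. Halpern and Y.~Shoham. A propositional modal logic of time intervals. \emph{J. ACM} 38, 1991.
\bibitem{KK} N.~Klarlund and D.~Kozen. Rabin measures and their applications to fairness and automata theory. \emph{LICS}, 1991.
\bibitem{Martin} D.~A. Martin. Borel determinacy. \emph{Ann. of Math.} 102, 1975.
\bibitem{MS14} A.~Montanari and P.~Sala. Interval-based synthesis. \emph{GandALF}, EPTCS 161, 2014. arXiv:1408.5960.
\bibitem{MS22} A.~Montanari and P.~Sala. Reactive synthesis from interval temporal logic specifications. \emph{Theoret. Comput. Sci.} 899, 2022.
\bibitem{NR} J.~Ne\v set\v ril and V.~R\"odl. Partitions of finite relational and set systems. \emph{J. Combin. Theory Ser. A} 22, 1977.
\bibitem{Rab} A.~Rabinovich. The Church synthesis problem with parameters. \emph{Log. Methods Comput. Sci.} 3(4), 2007.
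\bibitem{Ramsey} F.~P. Ramsey. On a problem of formal logic. \emph{Proc. London Math. Soc.} 30, 1930.
\bibitem{SMF} H.~Seidl, C.~M\"uller, and B.~Finkbeiner. How to win first-order safety games. \emph{VMCAI}, 2020.
\end{thebibliography}

\end{document}
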